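# Logarithmically Competitive Deployment for Visibility Coverage in Unknown Fixed-Resolution Environments with Holes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of agents enters an unknown environment at one point and must cover it visually. Each agent settles permanently at a point seen by an earlier agent, and only settled agents sense the environment. Known guarantees for polygons with holes are linear in the number of vertices, even when a few guards would do. We give a randomized algorithm that uses $O(g\log M)$ agents in expectation in every polygon with holes whose vertices are integer points of a known box $[0,M]^2$. Here $g$ is the minimum number of point guards for that polygon. The agents remain connected by line of sight. The bound holds in every fixed dimension under a local condition on the $g$ guards, which in a three-dimensional polyhedron excludes at most the vertices. Computation is not charged, and the last step solves an offline art gallery problem. The factor $\log M$ is optimal, already for star-shaped polygons. Randomization is necessary: every deterministic algorithm can be forced to use $\Omega(n^{1/3})$ agents in an $n$-vertex polygon with holes that has $g\le7$ and $M=n^{O(1)}$.

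## I. Introduction

A robotic network that enters an unmapped building can grow one agent at a time. Each new agent goes to a place that the network already sees, stays there, and reports what is visible. This keeps the network connected, but it commits agents before the floor plan is known. In this article we determine how many extra agents that commitment costs, compared with the best placement for the same environment. We call this the *Competitive Incremental Deployment Problem*. Equivalently, we ask how many scans a single robot needs in order to see all of an unknown environment.

For a known polygon with $n$ vertices and no holes, $\lfloor n/3\rfloor$ guards suffice [3], and so do $\lfloor n/2\rfloor-1$ guards with a connected visibility graph [4]. The minimum number $g$ for a particular polygon may be far smaller. Computing it is NP-hard [5]. Logarithmic approximations are known under restrictions on the guards or on the polygon [6], [7].

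For unknown environments, Howard, Matarić and Sukhatme [8] proposed incremental deployment heuristics, and Ganguli, Cortés and Bullo [2] proved guarantees for polygons without holes; see also [9]. Our starting point is the algorithm of Obermeyer, Ganguli and Bullo [1], which covers a polygon with $h$ holes using $\lfloor (n+2h-1)/2\rfloor$ connected agents. Augustine and Ramachandran [10] lowered the count to $(n+h)/2$. Meriaux et al. [11] analyze an incremental algorithm with $n/2+h-2$ agents for orthogonal polygons. None of these bounds improves when $g$ is small.

The closest competitive results concern a single scanning robot. Ghosh et al. [12] explore a polygon with holes and $r$ reflex vertices using $r+1$ scans, with competitive ratio $(r+1)/2$. Fekete and Schmidt [13] obtain ratio $O(\log A)$ for rectilinear polygons without holes and with aspect ratio $A$, provided that every edge must be seen whole from one scan. Their cost includes travel, whereas ours counts only vantage points. They also prove a deterministic $\Omega(\log A)$ lower bound.

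This article contributes three results for polygons with holes whose vertices are integer points of a known box $[0,M]^2$.

1. A randomized algorithm achieves full, connected coverage with $O(g\log M)$ agents in expectation (Theorem V.5). There is no general position assumption and no dependence on $n$ or $h$.
2. Every randomized algorithm has competitive ratio $\Omega(\log M)$ (Theorem VII.1).
3. Every deterministic algorithm has competitive ratio $\Omega(n^{1/3})$, even when $M=n^{O(1)}$ (Theorem VII.2).

The first result extends to every fixed dimension, against guards that are *tame* in the sense of Sec. II. In all three, the environment is sensed only from points where agents settle, and computation is free.

Our weight update is the unit-cost LearnOrCover rule of Gupta, Kehne and Levin [15], a relative of the reweighting methods of [16], [17]. That rule avoids the two logarithmic factors of adversarial online set cover [14], but it needs uniformly random uncovered elements. In our problem those elements lie in the unknown part of the environment. We overcome this by sampling *sight lines*, which can be listed without knowing the environment, and by showing that each optimal guard is responsible for only a bounded number of phases of the exploration.

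Secs. II–IV fix the notation, the problem and the agent model. Sec. V presents a centralized algorithm, and Sec. VI carries it out on the network. Sec. VII proves the lower bounds, and Sec. VIII lists open questions.

## II. Notation and Preliminaries

Fix a dimension $d\ge2$; constants in the upper bounds depend only on $d$. Logarithms are to base 2. Closed and half-open segments are written $[a,b]$ and $]a,b]$.

Let $M\ge2$ be an integer and $B=[0,M]^d$. A *lattice hyperplane* is a hyperplane spanned by integer points of $B$. There are $M^{O(1)}$ of them. An *environment of resolution $M$* is a set $\mathcal E\subset B$ that is the closure of its nonempty, connected interior and whose boundary lies in lattice hyperplanes. Polygons with holes and polyhedra with integer vertices are examples.

A point $p$ *sees* $x$ if $[p,x]\subset\mathcal E$. The set $\mathcal V(p)$ of points seen by $p$ is closed. A *guard set* is a finite set $G$ with $\bigcup_{p\in G}\mathcal V(p)=\mathcal E$.

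A point $p\in\mathcal E$ is *tame* if, near $p$, the environment agrees with a union of at most $2^d$ full-dimensional convex polyhedral cones with apex $p$. We write $g$ for the least size of a guard set of tame points.

- Every point of a polygon with holes is tame, so there $g$ is the usual point guard number.
- In a three-dimensional polyhedron with manifold boundary, every point other than a vertex is tame.
- Every point of a union of unit lattice cubes is tame.

Let $\ell$ be the least integer such that any two interior points of $\mathcal E$ are joined by a path of at most $\ell$ segments in $\operatorname{int}\mathcal E$.

The lattice hyperplanes cut $B$ into open convex *cells*. A cell either lies in $\operatorname{int}\mathcal E$, in which case it is *free*, or misses $\mathcal E$. The environment is the union of the closures of the free cells. The *cell graph* $\Gamma$ joins two free cells if some segment in $\operatorname{int}\mathcal E$ has an endpoint in each. Perturbing the corners of an interior path into cells shows that $\Gamma$ is connected and has diameter at most $\ell$.

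We use the following standard bound [18, Theorem 6.2.1]. If $N\ge v\ge2$, then $N$ real polynomials of degree at most $D$ in $v$ variables realize at most $(50DN/v)^v$ sign patterns in $\{-,0,+\}^N$.

## III. Problem Description and Assumptions

The *view* from $q$ is the pair $(\mathcal V(q),\,\mathcal V(q)\cap\partial\mathcal E)$. The Competitive Incremental Deployment Problem is the following.

> The first agent is placed at a given root $p_\emptyset\in\mathcal E$. Every further agent must be placed at a point seen by an earlier agent. A placement is permanent and reveals the view from that point. Obtain a guard set with as few agents as possible relative to $g$.

We assume that:

1. The environment is static and is fixed independently of the algorithm's random choices.
2. The algorithm knows $M$ and the coordinate frame. It does not know $n$, $h$ or $g$.
3. Views are exact and are the only source of information about $\mathcal E$.
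4. Computation is not charged.

An algorithm has *competitive ratio* $R$ if it always reaches full coverage and its expected number of agents is at most $Rg$.

Assumption 3 gives the agents less information than in [1], where they also sense while moving. Our upper bound therefore holds for such agents too. The lower bounds need this assumption, since a team with free sensing could map everything before placing anyone.

## IV. Network of Sensing Agents

Agents are points with distinct identifiers. They know their own positions, move at speed at most $u_{\max}$, and do not obstruct one another. Mutually visible agents can exchange messages without error.

An agent is *waiting* at the root, *traveling*, or *settled*. Each settled agent other than the first has a *parent*, an earlier settled agent that sees it. These links form the *deployment tree*.

## V. Incremental Placement Algorithm

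The algorithm works outward from the root in phases. A phase considers the segments that start in newly discovered cells. For each of them, it must either discover the cell at the far end or see a wall that crosses the segment. It sends agents along a few random segments and uses their views to find vantage points that deal with many other segments at once. When a phase discovers nothing new, the environment is known, and a last set of agents completes the coverage.

### A. Sight Lines, Witnesses and Candidates

For each lattice hyperplane, fix an affine function $f$ that vanishes exactly on it. The *type* of a pair $(y,z)\in B\times B$ is the list of the signs of
$$f(y),\qquad f(z),\qquad f'(y)f(z)-f(y)f'(z),$$
taken over all distinct $f,f'$.

If $f(y)f(z)<0$, the segment from $y$ to $z$ crosses $\{f=0\}$ at parameter $f(y)/(f(y)-f(z))$. The type thus determines which hyperplanes are crossed and in what order, including ties. Hence it determines the sequence of sign vectors $(\operatorname{sign}f)_f$ along the segment. Membership of a point in $\mathcal E$ depends only on its sign vector. So, in any given environment, whether $y$ sees $z$ depends only on the type of $(y,z)$.

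A type is *generic* if it contains no zero. Pairs of generic type are dense. Their segments begin and end in cells and cross lattice hyperplanes one at a time.

**Definition V.1 (Sight Lines and Candidates).**

1. The set $\mathcal S$ of *sight lines* contains one pair of each generic type that occurs.
2. The set $W$ contains the endpoints of the sight lines and their crossings with lattice hyperplanes.
3. Points $p,p'\in B$ are equivalent if $(p,w)$ and $(p',w)$ have the same type for every $w\in W$. The set $\mathcal C$ of *candidates* contains one point of each class.

These sets depend only on $d$ and $M$. The sign pattern bound, applied in $2d$ variables and then in $d$ variables, shows that each has size $M^{O(1)}$. By construction,
$$\text{for every }p\in\mathcal E\text{, some candidate sees the same points of }W\text{ as }p.\tag{1}$$

Let $s=(y,z)$ be a sight line that starts in a free cell. Its *witness* $w(s)$ is the point of $[y,z]$ farthest from $y$ that $y$ sees. There are two cases.

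- If $w(s)=z$, then $[y,z]\subset\operatorname{int}\mathcal E$, and we call $s$ *clear*.
- Otherwise $w(s)\in\partial\mathcal E$ is the first crossing from a free cell into a cell that is not free.

In both cases $w(s)\in W$, and exactly one free cell $D(s)$ has $w(s)$ in its closure. This cell equals the starting cell of $s$ or is adjacent to it in $\Gamma$. Put
$$C(s)=\mathcal C\cap\mathcal V(w(s)).$$

A cell is *discovered* once some agent sees one of its points. The sight line $s$ is *resolved* once the cell of $z$ is discovered or some agent sees a point of $[y,z]\cap\partial\mathcal E$. Both conditions can be checked from the views, although the witness of an unresolved sight line is in general unknown.

**Lemma V.2 (Properties of Witnesses).** Let $s=(y,z)$ start in a discovered cell.

1. Three placements suffice to put an agent at $w(s)$ and so learn $C(s)$.
2. If any agent sees $w(s)$, then $s$ is resolved.
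3. If $s$ is clear and resolved, then the cell of $z$ is discovered.

*Proof.* Place an agent at a seen point of the starting cell. By convexity it sees $y$, where we place the second agent. The view from $y$ identifies $w(s)$, where we place the third. Statement 2 holds because $w(s)$ is either $z$ or a boundary point on $[y,z]$. Statement 3 holds because a clear sight line contains no boundary point. ∎

We call the three placements in statement 1 *probing* $s$.

### B. The Algorithm

The pseudocode is in Tables I and II. An iteration of the while loop is called a *phase* in Table I and a *wave* in Table II.

In Table II, the set $H$ holds proposed candidates, which may be unseen or even outside $\mathcal E$. A proposal enters $A$ and receives an agent only after a probe has seen it.

**Table I. Incremental Placement Algorithm**

```
1  place an agent at the root;  i ← 0
2  while some discovered cell has no rank do
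3      i ← i+1;  give rank i to all such cells
4      U ← the unresolved sight lines that start in cells of rank i
5      RESOLVE(U)
6  G ← a minimum guard set of the union of the closures of the discovered cells
7  for each p in G do
8      choose a discovered cell whose closure contains p
9      place one agent at a seen point of that cell, and one at p
```

**Table II. Subroutine RESOLVE(U)**

```
1  ω(c) ← 1 for every candidate c;  H ← ∅;  A ← ∅;  b ← 1
2  while U is nonempty do
3      draw s_1,…,s_b independently and uniformly from U, and probe them
4      for j = 1,…,b do
5          if C(s_j) ∩ H = ∅ then                                {update}
6              draw a candidate with probability proportional to ω; add it to H
7              double ω(c) for every c in C(s_j)
8          else if C(s_j) ∩ A = ∅ then                           {claim}
9              add one point of C(s_j) ∩ H to A
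10     place agents at the points added to A in this wave
11     remove the resolved sight lines from U
12     if |U| fell to at most half its previous value then b ← max(1, b/2)
13     else b ← 2b
```

Every wave resolves the sight lines it probes, so every phase ends. Every cell is the start of some sight line, so there are at most $|\mathcal S|$ phases.

### C. Number of Agents

Let $k_i$ be the least number of candidates that together see the witnesses of all sight lines starting in cells of rank $i$.

**Lemma V.3 (Locality of Guards).** In every execution:

1. Every free cell receives a rank, and the ranks of adjacent cells differ by at most one.
2. There are at most $\ell+1$ phases.
3. $\sum_i k_i\le 6\cdot2^d g$.

*Proof.* Let $D$ have rank $i$, and let $D'$ be adjacent to it. A segment in $\operatorname{int}\mathcal E$ from $D$ to $D'$ can be perturbed to have generic type. The sight line of that type runs from $D$ to $D'$ and is clear. It is resolved by the end of phase $i$, so Lemma V.2 shows that $D'$ receives rank at most $i+1$. The root discovers at least one cell, and $\Gamma$ is connected with diameter at most $\ell$. Statements 1 and 2 follow.

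For statement 3, fix a guard set of $g$ tame points together with their cones. A *camera* is a pair $(p,\Lambda)$ consisting of a guard and one of its cones. There are at most $2^dg$ cameras. A camera *lights* a point $x$ if $x$ lies in a cell, $x\in\operatorname{int}\Lambda$, $x\ne p$, and $]p,x]\subset\operatorname{int}\mathcal E$. It lights a cell if it lights one of the cell's points.

*Lit points are dense in $\mathcal E$.* Consider a point $x$ of a free cell such that:

- $x$ is not a guard and lies on the boundary of no cone;
- for no guard $p$ does $]p,x]$ meet the intersection of two lattice hyperplanes.

The excluded points lie in finitely many hyperplanes, so such points are dense. Some guard $p$ sees $x$. The segment $]p,x]$ passes from free cell to free cell across one hyperplane at a time, so it lies in $\operatorname{int}\mathcal E$. Its initial part lies in a cone $\Lambda$ of $p$, and hence $x\in\operatorname{int}\Lambda$. Thus $x$ is lit.

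*Two cells lit by one camera are at distance at most 3 in $\Gamma$.* Let $(p,\Lambda)$ light $x$ and $x'$. Choose $\bar x\in\,]p,x]$ and $\bar x'\in\,]p,x']$ in cells and close to $p$. The segment $[\bar x,\bar x']$ lies in $\operatorname{int}\Lambda$ and close to $p$, so it lies in $\operatorname{int}\mathcal E$. The path $x,\bar x,\bar x',x'$ proves the claim.

Now let $s$ start in a free cell. By density, $w(s)$ is a limit of points lit by a single camera $(p,\Lambda)$. Assign $s$ to that camera. Since $\mathcal V(p)$ is closed, $p$ sees $w(s)$. Since $D(s)$ is the only free cell with $w(s)$ in its closure, the camera lights $D(s)$.

The starting cells of the sight lines assigned to one camera are therefore at pairwise distance at most $1+3+1=5$. By statement 1, they have at most six different ranks. By (1), $k_i$ is at most the number of cameras that are assigned a sight line starting at rank $i$. Summing over $i$ gives statement 3. ∎

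The next lemma adapts the learn-or-cover principle of [15] to waves and delayed placement.

**Lemma V.4 (Cost of a Phase).** Suppose that RESOLVE is called on a set $U$ whose witnesses are seen by $k\ge1$ candidates. For $\lambda\ge1$, put
$$t=\big\lceil k\big(\log(|\mathcal C||\mathcal S|)+\lambda\big)\big\rceil .$$
With probability at least $1-2^{1-\lambda}$, the call places at most $73t$ agents and has at most $2\log|\mathcal S|+2+\log(24t)$ waves.

*Proof.* The processing of $s_j$ does not use later samples, so we may reveal the samples one at a time.

*Updates.* Define
$$U'=\{s\in U:\ C(s)\cap H=\emptyset\},\qquad \Phi=\omega(\mathcal C)\,|U'|,$$
where $\omega(\mathcal C)$ is the total weight. Initially $\Phi\le|\mathcal C||\mathcal S|$. A sample outside $U'$ leaves $\Phi$ unchanged, and line 11 cannot increase it.

Condition on the past and on the next sample $s$ lying in $U'$. Then $s$ is uniform in $U'$, and the candidate $c$ drawn on line 6 is independent of $s$. Let $a=\Pr[c\in C(s)]$. The new total weight depends only on $s$ and has expectation $(1+a)\,\omega(\mathcal C)$. The new size of $U'$ depends only on $c$ and has expectation $(1-a)|U'|$. The expected new value of $\Phi$ is therefore $(1-a^2)\Phi$, and $\Phi$ is a nonnegative supermartingale.

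Each update doubles the weight of at least one of the $k$ given candidates. Just before a $(t+1)$-st update we would have $U'\neq\emptyset$, and so
$$\Phi\ge2^{t/k}\ge2^\lambda|\mathcal C||\mathcal S|.$$
By the maximal inequality for nonnegative supermartingales, this has probability at most $2^{-\lambda}$.

*Samples.* Call a sample *useful* if it causes an update or a claim. Since $A\subset H$, this happens exactly when $C(s_j)\cap A=\emptyset$. Every claim adds a new point of $H$ to $A$. Hence, if there are at most $t$ updates, there are at most $t$ claims and at most $2t$ useful samples.

Call a sample *timely* if, just before it is revealed, at least half of the sight lines $s\in U$ satisfy $C(s)\cap A=\emptyset$. Given the past, a timely sample is useful with probability at least $1/2$. By Hoeffding's inequality, the probability that there are $8t$ timely samples, of which at most $2t$ are useful, is at most
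$$\Pr[\operatorname{Bin}(8t,\tfrac12)\le2t]\le e^{-t}\le2^{-\lambda}.$$
So, with probability at least $1-2^{1-\lambda}$, there are at most $t$ updates and at most $8t$ timely samples. Assume this from now on.

*Waves.* Call a wave *halving* if the test on line 12 succeeds. After line 10 every point of $A$ is occupied. By Lemma V.2, every sight line that remains in $U$ then has $C(s)\cap A=\emptyset$. Consequently all samples of a nonhalving wave are timely, and so is the first sample of every wave.

It remains to count the samples in halving waves of size $b\ge2$. The wave size drops from $b$ to $b/2$ no more often than it rises from $b/2$ to $b$. These waves thus contain at most twice as many samples as the nonhalving waves. There are at most $24t$ samples in all, and so at most $3\cdot24t+t=73t$ agents.

There are at most $\log|\mathcal S|+1$ halving waves. The last wave is halving and has size at most $24t$. Hence the nonhalving waves outnumber the halving waves by at most $\log(24t)$. ∎

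**Theorem V.5 (Properties of the Incremental Placement Algorithm).** Run the algorithm of Table I in an environment of resolution $M$, under the assumptions of Sec. III. Then:

1. Every placement is legal, the algorithm terminates, and the agents form a guard set with a connected visibility graph.
2. For every $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$ it uses $O(g\log(M/\varepsilon))$ agents and $O(\ell\log(M/\varepsilon))$ waves.
3. The expected number of agents is $O(g\log M)$.

*Proof.* Probes are legal by Lemma V.2. A claimed candidate is seen by the agent at the witness of the sample that claimed it. By Lemma V.3, the set guarded on line 6 of Table I is $\mathcal E$, so $|G|\le g$. The placements on line 9 are legal because the closure of a free cell is a convex subset of $\mathcal E$. Every agent after the first sees an earlier one, so the visibility graph is connected. This proves statement 1.

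Apply Lemma V.4 to each phase, conditionally on the preceding phases, with $k=k_i$ and $\lambda=\log(2|\mathcal S|/\varepsilon)$. There are at most $|\mathcal S|$ phases, so all its conclusions hold with probability at least $1-\varepsilon$. By Lemma V.3, the number of agents is then at most
$$1+2g+O(\log(M/\varepsilon))\sum_ik_i=O(g\log(M/\varepsilon)).$$
Since $k_i\le|\mathcal S|$, each of the at most $\ell+1$ phases has $O(\log(M/\varepsilon))$ waves. This proves statement 2. The algorithm does not depend on $\varepsilon$, so integrating the tail bound gives statement 3. ∎

**Remark V.6 (Computation).** The tables $\mathcal S$ and $\mathcal C$ have size polynomial in $M$, with a large exponent. Line 6 of Table I is the offline art gallery problem, which can be solved by a decision procedure for the theory of the reals. Using any guard set of size $g'$ there instead gives $O(g\log M)+2g'$ agents in expectation.

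## VI. Distributed Deployment Algorithm

The agent at the root coordinates the execution of Tables I and II. Settled agents report their views through the deployment tree. To make a placement, the coordinator sends a waiting agent down the tree to its intended parent, and from there straight to its destination.

The parent of the first agent of a probe is an agent of least depth that sees the starting cell. The three agents of a probe travel together and settle in turn, each as a child of the preceding one. A claimed candidate becomes a child of the agent at the corresponding witness.

All probes of a wave travel concurrently, and then so do all its claims. The pairs on line 9 of Table I travel in one last concurrent step. The coordinator waits for reports between steps, so no common clock is needed. Because it has a coordinator, this protocol is less local than that of [1], and we claim no comparable memory bound.

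### A. Performance Analysis

**Theorem VI.1 (Convergence and Time).** There is a constant $c_d$ with the following property. Let $\varepsilon\in(0,1)$, and let at least $c_d\,g\log(M/\varepsilon)$ agents start at the root of an environment of resolution $M$ and Euclidean diameter $\Delta$. Then:

1. The visibility graph of the agents is connected at all times.
2. If communication and computation take negligible time, then with probability at least $1-\varepsilon$ full coverage is reached in time $O\big(\ell^2\log(M/\varepsilon)\,\Delta/u_{\max}\big)$.

*Proof.* Settled agents are connected by the deployment tree, and waiting agents are at its root. A traveling agent is always on a segment in $\mathcal E$ with a settled agent at one end. This proves statement 1.

We claim that the tree has depth at most $4i$ after phase $i$. A cell of rank $i$ is seen by an agent placed before phase $i$, whose depth is at most $4(i-1)$ by induction. A probe and a claim add at most four levels. Since there are at most $\ell+1$ phases, each wave and the last step take time $O(\ell\Delta/u_{\max})$. Theorem V.5 bounds both the number of waves and the number of agents required. ∎

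### B. Extensions

Suppose that sensing and communication have a known range $r\ge\sqrt d$. Define $g$ for guards of range $r$, and define $\ell$ and $\Gamma$ using segments shorter than $r$. Add the sign of $|y-z|^2-r^2$ to the type, and keep only the sight lines shorter than $r$.

Every cell lies in a unit cube, so any two points in the closure of a free cell still see each other. In Lemma V.3, require a lit point to be at distance less than $r$ from its camera, which preserves density. All other steps are unchanged. Theorems V.5 and VI.1 therefore hold with limited range as well.

## VII. Lower Bounds

### A. Randomized Algorithms

The following construction is a randomized form of the nested niches of Fekete and Schmidt [13].

**Theorem VII.1 (Optimality of the Logarithm).** Let $g,L\ge1$ be integers and let $M\ge2g\,5^L$. For every randomized algorithm for the problem of Sec. III, there is a rectilinear polygon without holes on which it uses at least $gL/2$ agents in expectation. This polygon has resolution $M$, guard number $g$ and $O(gL)$ vertices.

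*Proof.* For $0\le j<g$, let $I^j_0=[2j,2j+1]$. Let $I^j_{k+1}$ be the first or the last fifth of $I^j_k$, chosen by independent fair coins. Define
$$\mathcal E=\big([0,2g]\times[0,1]\big)\ \cup\ \bigcup_{j}\ \bigcup_{k=1}^L\big(I^j_k\times[0,2^k]\big),$$
with the root at the origin. Multiplying abscissas by $5^L$ makes all coordinates integers at most $M$. Call the rectangles with index $j$ *tower $j$*. One guard in each set $I^j_L\times\{0\}$ suffices to cover $\mathcal E$.

Let $J^j_k$ be $I^j_k$ extended by its own length on both sides. For fixed $j$ these intervals are nested, and the two possible values of $J^j_{k+1}$, given $I^j_k$, are disjoint. The intervals $J^j_1$ of different towers are also disjoint.

Let $k\ge1$, and suppose that $q$ sees a point of tower $j$ at height at least $2^k$. Above height $2^{k-1}$, the connecting segment stays over $I^j_k$. It rises at least as much above that height as below it, so the abscissa of $q$ lies in $J^j_k$. It follows that $g$ guards are necessary. It also follows that the view from a point with abscissa outside $J^j_k$ does not depend on $I^j_{k+1},I^j_{k+2},\dots$

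Fix a deterministic algorithm. Initially reveal every $I^j_1$ to it and set $k_j=1$. When it places an agent at abscissa $a$, repeat the following step as long as possible: if $k_j\le L$ and $a\in J^j_{k_j}$ for some $j$, increase $k_j$ by one and reveal $I^j_{k_j}$. Afterwards the agent's view is determined by the revealed intervals.

Each agent affects at most one tower. After its first increase, each further increase has conditional probability at most $1/2$. So an agent causes at most two increases in conditional expectation. Coverage requires an agent over every $J^j_L$, and hence $gL$ increases. The expected number of agents is at least $gL/2$. Averaging over the random choices of a randomized algorithm completes the proof. ∎

Taking $g=1$ and using Theorem V.5, we find that the optimal competitive ratio is $\Theta(\log M)$. A product with a unit cube gives the same conclusion in every fixed dimension. The case $g=1$ also shows that the ratio is $\Omega(n)$ if the resolution is not bounded.

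### B. Deterministic Algorithms

**Theorem VII.2 (Necessity of Randomization).** For every sufficiently large integer $K$ there is an $M=K^{O(1)}$ with the following property. Every deterministic algorithm for the problem of Sec. III uses at least $K/3$ agents on some polygon with convex holes that has resolution $M$, $n=\Theta(K^3)$ vertices and $g\le7$.

The polygon has three clusters of useful vantage points. An adversary spoils each one that the algorithm tries by closing small gates in front of it. The gates must stay hidden from the algorithm, yet be visible to a few guards. We achieve this cyclically: each cluster looks through its own gates at the gates of the next cluster.

Notation in this subsection is local, and asymptotics refer to $K\to\infty$. Put $m=K^2$ and

| $\alpha$ | $\beta$ | $\theta$ | $\delta$ | $\eta$ | $\sigma$ | $\rho$ | $\tau$ |
|---|---|---|---|---|---|---|---|
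| $m^{-7}$ | $m^{-9}$ | $m^{-11}$ | $m^{-19}$ | $m^{-41}$ | $m^{-45}$ | $m^{-46}$ | $m^{-49}$ |

Indices range over $k\in\mathbb Z/3$, $1\le i\le K$ and $1\le j\le m$. The outer boundary is that of the *room* $[-m^{50},m^{50}]\times[-1,3]$, and the root is one of its corners.

*Lines and sites.* Let $v_0=(0,0)$, $v_1=(2,1)$ and $v_2=(1,2)$. Put $u_k=v_{k+1}-v_k$ and $o_k=v_k-\alpha u_k$. No $u_k$ is horizontal or vertical. Let $L_{k,i}$ be the line through $o_k$ and $v_{k+1}+(0,i\theta)$. Define the *sites*
$$z_{k,i}=L_{k,i}\cap L_{k-1,i}=v_k+c_k\,i\theta\,u_k+o(\theta),$$
where the $c_k$ are nonzero constants. The three sites with index $i$ form *circuit $i$*. The lines through $o_k$ make angles $\Omega(\theta)$ with each other, and $\delta=o(\alpha\theta)$. Therefore:

> $(*)$ A point at distance at least $\alpha/2$ from $o_k$ is within $O(\delta)$ of at most one of $L_{k,1},\dots,L_{k,K}$.

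Along $L_{k,i}$, let $t$ be the affine function of the abscissa that is $0$ at $o_k$ and $1$ at $z_{k+1,i}$. We describe another line by its vertical *offset* from $L_{k,i}$, an affine function of $t$. Put $a_{k,j}=o_k+(0,j\eta)$. *Axis $(k,i,j)$* is the line through $a_{k,j}$ and $z_{k+1,i}$. Its offset is $j\eta(1-t)$.

*Gates.* Gate $(k,i,j)$ is centered at the point of axis $(k,i,j)$ vertically above $z_{k,i}$. Local coordinates $(X,Y)$ denote the center plus $\sigma(Xe_k-Yu_{k-1})$, where $e_0=e_1=(3,0)$ and $e_2=(-3/2,0)$. The line $Y=X$ is then parallel to $u_k$, and the positive $Y$ direction is that from $v_k$ to $v_{k-1}$.

The gate lies in the *frame* $[-11,11]\times[-6,6]$ and has these parts:

- two *shields*, the triangles with apex $(x,6)$ and base corners $(x\pm1,-6)$, for $x=\pm10$;
- a *stump*, the trapezoid with corners $(\pm1,-6)$ and $(\pm\frac12,-2)$;
- a *tip*, the closed triangle with corners $(\pm\frac12,-2)$ and $(0,2)$.

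The shields are always holes. In an *open* gate the stump is a hole and the tip lies in $\mathcal E$. In a *closed* gate the stump and the tip form one triangular hole. The line $Y=X$ misses the shields and the stump, and it crosses the interior of the tip.

*Screens.* A screen is a horizontal segment with gaps. There are two kinds.

- Each site has a *cage* of two screens of length $C\delta$, centered at $z_{k,i}\pm(0,\delta)$, where $C$ is a large constant. Each has gaps of width $m^2\eta$ centered where $L_{k,i}$ and $L_{k-1,i}$ cross it.
- *Collimator $k$* is a screen of length $\beta/m$ centered at $v_k-\beta u_k$. It has a *pinhole* of width $\rho$ centered on each axis $(k,i,j)$.

The screens have $O(Km)$ solid pieces in all. Turn each piece into a rectangular hole of height $\tau$, and raise these rectangles by distinct multiples of $2\tau$ of size $O(Km\tau)=o(\rho)$. For a line whose slope is bounded away from zero, this changes the effective gaps by only $o(\rho)$.

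Before building the holes, round the gate centers and the ends of the screen pieces to multiples of $\tau$. This error is absorbed in all estimates below. Every vertex coordinate is then a multiple of $\tau/4$. After translation and scaling, the resolution is $M=O(m^{99})$, and $n=\Theta(Km)=\Theta(K^3)$.

Call the frames and the rectangles *objects*. Their height ranges are pairwise at least $\tau$ apart. Indeed, sites differ in height by $\Omega(\theta)$, and collimators differ in height from sites by $\Omega(\beta)$. The frames at a site have size $O(\sigma)$ and are stacked at spacing about $\eta$, within $O(m\eta)=o(\delta)$ of the site. The rectangles of one screen are separated by construction.

**Lemma VII.3 (Seven Guards).** Suppose that for some $j$ all gates $(k,i,j)$ are open. Then $a_{0,j},a_{1,j},a_{2,j}$ and the four corners of the room form a guard set.

*Proof.* First let $x\in\mathcal E$ be interior to no frame. All objects lie over the interval $[-3,3]$. If $x$ is outside this vertical strip, it sees a corner. Otherwise, the segments from $x$ to the four corners change height by $O(m^{-50})=o(\tau)$ inside the strip, so together they meet at most one object. That object is convex, so some closed half-plane contains $x$ and misses its interior. This half-plane contains a corner of the room, and that corner sees $x$.

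Now let $x\in\mathcal E$ be interior to a frame at $z_{k+1,i}$. The segment $[a_{k,j},x]$ has offset $j\eta(1-t)+O(m\eta t)$. We check that nothing blocks it.

- For $t\le2\alpha$ it is within $O(m\eta\alpha)=o(\rho)$ of axis $(k,i,j)$. So it passes through the pinhole and the open gate on that axis.
- Its offset is $O(m\eta)$, so it passes through the gaps of the cages at $z_{k,i}$ and $z_{k+1,i}$.
- Its slope is bounded and $\sigma=o(\eta)$, so it meets only one frame at each of these two sites.
- It misses the frames and cages of other circuits near $v_k$ and $v_{k+1}$ by $(*)$. Collimator $k+1$ is at distance $\Omega(\beta)$ from it, and the objects near $v_{k+2}$ are at distance $\Omega(1)$.
- In the last frame, its direction from $x$ is within $o(1)$ of the positive $Y$ direction. The holes there fill the region between the bottom of the frame and a graph with slopes at most 12 in absolute value. Since $x$ is on or above that graph, so is the part of the segment in the frame.

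Hence $a_{k,j}$ sees $x$. ∎

**Lemma VII.4 (What One View Reveals).** Fix the states of all gates and a point $q\in\mathcal E$. Say that $q$ *sees into* a gate if the gate is open and $q$ sees a point of its tip.

1. If $q$ is at distance at least $\alpha/2$ from every $o_k$, then it sees into gates of at most three circuits.
2. Otherwise, in any circuit one can close at most one gate so that $q$ sees into no gate of that circuit.

*Proof.* Consider a segment in $\mathcal E$ that starts in a tip at $z_{k,i}$. If its direction satisfies $|\Delta Y|\le|\Delta X|/3$, then its ray reaches $X=\pm10$ with $|Y|\le5.5$, which is inside a shield. The segment then has length $O(\sigma)$.

Every other direction has true slope bounded away from zero. For large $C$, the segment then either has length $O(\delta)$ or passes through a gap of the cage. In the latter case it is within $O(m^2\eta)$ of one of $L_{k,i}$, $L_{k-1,i}$ at two points $\Omega(\delta)$ apart. Its length is $O(1)$ because the room has height 4, so it stays within $O(m^2\eta/\delta)=o(\delta)$ of that line.

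In all cases the segment stays within $O(\delta)$ of $L_{k,i}$ or of $L_{k-1,i}$. Statement 1 now follows from $(*)$.

For statement 2, let $|q-o_k|<\alpha/2$ and fix a circuit $i$. The altitudes of the triangle $v_0v_1v_2$ exceed 1, so $q$ is at distance $\Omega(\alpha)$ from $L_{k\pm1,i}$. A segment by which $q$ sees into circuit $i$ therefore stays within $O(\delta)$ of $L_{k,i}$ and ends in a tip at $z_{k,i}$ or $z_{k+1,i}$.

Let $t_0,t_1,t_2$ be the parameters of $q$, of the crossing of $L_{k,i}$ with collimator $k$, and of $z_{k,i}$, respectively. Then
$$|t_0|\le(\tfrac12+o(1))\alpha,\qquad t_2=(1+o(1))\alpha,\qquad t_2-t_1=(1+o(1))\beta .$$
So the segment crosses collimator $k$. By $(*)$, it does so through the pinhole of an axis $(k,i,j')$.

Suppose that it ends in a tip at $z_{k+1,i}$. Its offset differs from that of axis $(k,i,j')$ by $O(\rho)$ at the pinhole and by $O(m\eta)$ at $t=1$. At $t_2$ the difference is thus $O(\rho+m\eta\beta)=o(\sigma)$. The segment passes through the interior of the tip of gate $(k,i,j')$. So $q$ also sees into this gate, and closing it blocks the segment.

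It remains to show that $q$ sees into at most one gate at $z_{k,i}$. Suppose it sees into gate $(k,i,j)$ through pinhole $j'$, along a line with offset $\varphi$. The slope of $\varphi$ is $O(m\eta/\beta)$, and the pinhole has parameter $t_1+O(m\eta)$. Since $m^2\eta^2/\beta=o(\sigma)$, we get
$$\varphi(t_2)=j\eta(1-t_2)+O(\sigma),\qquad \varphi(t_1)=j'\eta(1-t_1)+O(\sigma).$$
Put $R=(t_2-t_0)/(t_2-t_1)=\Theta(m^2)$. Extrapolating to $t_0$ gives
$$\varphi(t_0)/\eta=j(1-t_0)+(j'-j)(1-t_1)R+O(R\sigma/\eta).$$
The left side is determined by $q$, and the error term is $O(m^{-2})$. Because $j\le m=o(R)$, this equation determines the integer $j'-j$. It then determines $j$. ∎

*Proof of Theorem VII.2.* An adversary starts with every gate *undecided* and every circuit *active*. It treats undecided gates as open. When an agent is placed at a point $q$, including the root, the adversary applies Lemma VII.4.

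- In case 1, it deactivates the at most three circuits concerned and permanently opens their undecided gates.
- In case 2, it permanently closes at most one gate in each active circuit.

In an active circuit every gate is undecided or closed, so these decisions never conflict. After the response, $q$ sees no point of an undecided tip. Its view is therefore the same however the undecided gates are eventually set, and the adversary reports that view.

Stop after $\lceil K/3\rceil-1$ placements, or earlier if the algorithm halts. Some circuit is still active, and fewer than $K^2/3<m$ gates are closed. In particular, some gate is still undecided. Open all undecided gates.

The resulting polygon is consistent with every reported view, and it contains a tip that no agent sees. On this fixed polygon the algorithm thus needs at least $K/3$ agents. Some index $j$ occurs in no closed gate, so $g\le7$ by Lemma VII.3. ∎

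On each of these polygons, the algorithm of Table I uses $O(\log n)$ agents in expectation.

## VIII. Conclusion

When the resolution $M$ is known, computation is free, and only settled agents sense, the optimal competitive ratio for incremental visibility coverage is $\Theta(\log M)$. This holds for all polygons with holes, and in every fixed dimension against tame guards. Line-of-sight connectivity is maintained within the same bound. Deterministic algorithms lose a polynomial factor once holes are allowed.

Three questions remain open here. The first is whether the phases can be run in time polynomial in $n$ and $\log M$. The second is whether integer coordinates can be replaced by a lower bound on feature size. The third is whether the deployment time can be made nearly linear in $\ell$ while the team stays within a logarithmic factor of optimal.
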